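# Existence and Instability of Positive Time-Frequency Distributions Without Interference

Claude

*Autonomous unpublished manuscript*

## Abstract

Mallat and Zhang derive from a Gabor matching pursuit a positive time-frequency energy distribution that has no cross terms. We study how far such a distribution can be improved, for complex signals in $L^2(\mathbb R)$. We call a positive distribution *faithful* at a scale if, except for a fraction $\eta$ of the energy, it agrees with the Gaussian spectrogram of that scale up to displacements of $R$ window widths. For some signals, every positive sum of Wigner distributions of Gabor atoms misplaces almost all the energy at some scale. We construct a positive distribution that is faithful at all scales, has exact marginals, and is covariant under dilation, translation and modulation.

Our main result is that every positive distribution that is faithful at all scales with $\eta<1$, however nonlinear, is unstable in total variation. There are arbitrarily close signals whose energies in some region differ by nearly $1-\eta$. If faithfulness is required only at scales between $1$ and $N$, with $\eta=1/10$ and $R\ge6$, the best Lipschitz constant has the exact order $\sqrt{1+\log N/\log R}$.

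## 1 Introduction

An atlas shows one country at many scales, and its maps agree because they are drawn from the same ground. Spectrograms are read in the same spirit. Short windows locate attacks, long windows separate harmonics, and each picture is taken as a blurred view of a single distribution of energy. The function that they actually blur is the Wigner distribution, which takes negative values and oscillates in the empty regions between signal components. One would like a positive distribution to play its role.

Mallat and Zhang [10], and independently Qian and Chen [11], expand the signal into Gabor atoms and add the Wigner distributions of these atoms. The resulting distribution is positive, conserves energy and contains no cross terms. It can be made covariant under dilation, translation and modulation, but it does not have the correct marginals.

Wigner [17] proved that no positive quadratic distribution has the correct marginals. Nonlinear ones do exist, and were described by Cohen, Zaparovanny and Posch [2] [3]. Later work selects among them by optimization [8] [12], or combines several spectrograms [9], most recently through optimal transport [15]. To our knowledge, none of these constructions is proved to put energy only where the signal has some, for all signals and at all scales. We show that this is possible, and we determine what it costs.

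Section 2 defines faithfulness, which expresses the absence of interference by comparison with Gaussian spectrograms. Section 3 shows that sums over Gabor atoms are not faithful at all scales, whichever algorithm selects the atoms. Section 4 constructs a positive distribution that is, by joining the spectrograms of different scales into a Markov chain.

Section 5 gives the main lower bounds. A positive distribution that places even one percent of the energy faithfully at every scale cannot be uniformly continuous from the unit sphere of $L^2(\mathbb R)$ to measures in total variation. This is an analogue of Wigner's theorem in which uniform continuity replaces the quadratic hypothesis. For a finite range of scales and a tolerance of one tenth of the energy, we find the optimal modulus of continuity up to absolute constants.

### Notations

Signals are complex valued functions in $L^2(\mathbb R)$. Frequencies are measured in cycles, so that $\hat f(\xi)=\int f(t)e(-\xi t)\,dt$ with $e(x)=e^{2\pi ix}$. For $z=(u,\xi)$, $z'=(u',\xi')$ and $s>0$, we write

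$$T_zf(t)=e\big(\xi(t-u/2)\big)f(t-u),\qquad [z,z']=\xi u'-\xi'u,\qquad |z|_s^2=u^2/s^2+s^2\xi^2 .\tag{1}$$

Then

$$T_zT_{z'}=e\big([z,z']/2\big)T_{z+z'},\qquad |[z,z']|\le|z|_s|z'|_s .\tag{2}$$

The Gabor atoms are $T_zg_s$, where $g_s(t)=2^{1/4}s^{-1/2}e^{-\pi t^2/s^2}$. The Wigner distribution $W(T_zg_s)$ is the Gaussian probability density centered at $z$ whose coordinates are independent, with variances $s^2/4\pi$ and $1/(4\pi s^2)$.

Let $V_sf(z)=\langle f,T_zg_s\rangle$. The spectrogram $S_sf=|V_sf|^2=Wf*Wg_s$ is regarded as a measure. By Moyal's formula [7], the function $z\mapsto\langle f,T_zg\rangle$ has $L^2$ norm $\|f\|\|g\|$, so $V_s$ is an isometry. Since $V_sT_\zeta f(z)=e([\zeta,z])\langle f,T_zT_{-\zeta}g_s\rangle$ and $\langle T_\zeta g_s,g_s\rangle=e^{-\pi|\zeta|_s^2/2}$, it also follows that

$$\big\|V_sT_\zeta f-e([\zeta,\cdot])V_sf\big\|\le\sqrt\pi\,|\zeta|_s\,\|f\| .\tag{3}$$

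The letters $c$ and $C$ denote positive constants, which depend only on their subscripts. A standard complex Gaussian variable $X$ satisfies $\mathbb E|X|^2=1$.

## 2 Faithful Energy Distributions

An *energy distribution* is a rule $\mu$ that assigns a Borel probability measure $\mu_f$ on $\mathbb R^2$ to each signal $f$ of norm 1. Nothing is assumed about the dependence on $f$.

The absence of cross terms is a property of a formula. The corresponding property of the picture is that a region receives little energy when the signal correlates little with the atoms in and around it. For a closed set $A\subset\mathbb R^2$, let $A_{s,R}=\{z+w: z\in A,\ |w|_s\le R\}$. We say that $\mu$ is *$(R,\eta)$-faithful at the scale $s$* if

$$\mu_f(A)\le S_sf(A_{s,R})+\eta\qquad\text{for all unit signals } f \text{ and closed sets } A.\tag{4}$$

This holds whenever there are random points $Z$ and $Z'$, with laws $\mu_f$ and $S_sf$, such that $\mathbb P(|Z-Z'|_s>R)\le\eta$. A faithful distribution may thus be much sharper than the spectrogram, as long as it does not carry energy far away.

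Let $\Psi:\mathbb R^2\to[0,1]$ be continuous, and let $\Psi^-(z)=\min_{|w|_s\le R}\Psi(z+w)$. Applying (4) to the sets $\{\Psi\le v\}$ and integrating over $v\in[0,1]$ gives

$$\int\Psi\,d\mu_f\ \ge\ \int\Psi^-\,dS_sf-\eta .\tag{5}$$

Mallat and Zhang question whether marginals matter. Faithfulness at all scales forces them. Indeed, take $A=B\times\mathbb R$ in (4) and let $s\to0$. We obtain $\mu_f(B\times\mathbb R)\le\int_B|f|^2+\eta$, and the same holds in frequency when $s\to\infty$. If $\eta$ can be made arbitrarily small, both marginals are therefore exact.

The converse is false. For two atoms of equal energy, far apart in both time and frequency, the product $|f(u)|^2|\hat f(\xi)|^2$ puts about half of the energy at two empty locations.

We measure stability by the modulus of continuity in total variation,

$$\omega_\mu(d)=\sup\big\{\mu_f(A)-\mu_{f'}(A):\ \|f\|=\|f'\|=1,\ \|f-f'\|\le d,\ A\text{ Borel}\big\}.\tag{6}$$

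Every positive quadratic distribution, such as a spectrogram, has $\omega_\mu(d)\le d$. The product of the marginals has $\omega_\mu(d)\le2d$. Positivity and exact marginals alone therefore do not cause instability.

## 3 Limits of Atomic Distributions

A Gabor matching pursuit writes a unit signal as $\sum c_n T_{z_n}g_{s_n}$ with $\sum|c_n|^2=1$. The distribution of [10] is

$$Ef=\sum_n|c_n|^2\,W(T_{z_n}g_{s_n}).\tag{7}$$

We call a probability measure a *Gabor mixture* if it is a discrete or continuous mixture of the densities $W(T_zg_s)$. The following theorem applies to (7) for every choice function and every optimality factor.

**Theorem 1** *Let $R\ge2$, $N\ge3$ and $\varepsilon=C\log(R\log N)/\log N$, where $C$ is a suitable absolute constant. There is a unit signal $f$ such that, for every Gabor mixture $M$, there are a scale $s\in[1,N]$ and a closed set $A$ with*

$$M(A)\ge1-\varepsilon\qquad\text{and}\qquad S_sf(A_{s,R})\le\varepsilon .$$

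The proof is in Appendix A. In particular, there are no $R$ and $\eta<1$ for which (7) is $(R,\eta)$-faithful at all scales.

At each of many scales, the spectrogram of the signal in Theorem 1 is concentrated on widely spaced parallel lines. A single atom can fit within these lines at only one of those scales. The signal comes from the next lemma, which we use again in Section 5.

**Lemma 1** *Let $m\ge20$ be an integer and let $q$ be a positive even integer. Put*

$$a=m+\sqrt{m^2-1},\qquad D=\frac{q}{a-a^{-1}},\qquad \lambda_i=\sqrt D\,(a^i,a^{-i}).$$

*All the $\lambda_i$ belong to the lattice $\Lambda=\mathbb Z\lambda_0+\mathbb Z\lambda_1$, and*

$$D(a^l-a^{-l})\in2\mathbb Z\qquad\text{for all } l\in\mathbb Z.\tag{8}$$

*There is a character $\chi$ of $\Lambda$ such that, for every finite $\Lambda'\subset\Lambda$ and every $\tau>0$, some unit signal $h$ satisfies*

$$\|T_\lambda h-\chi(\lambda)h\|\le\tau\qquad\text{for all }\lambda\in\Lambda'.\tag{9}$$

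Proof: Since $a+a^{-1}=2m$, both $\lambda_l$ and $D(a^l-a^{-l})$ satisfy the recursion $y_{l+1}=2my_l-y_{l-1}$. This gives the first two statements. In particular $[\lambda_0,\lambda_1]=q$ is even, so (2) shows that $\lambda\mapsto T_\lambda$ is a unitary representation of the abelian group $\Lambda$. Take $\chi$ in the support of its spectral measure, and $h$ in the range of the spectral projection of a small neighborhood of $\chi$. □

## 4 A Distribution Faithful at All Scales

For $s<s'$, smoothing $S_sf$ in time gives the same result as smoothing $S_{s'}f$ in frequency:

$$S_sf*_u\mathcal N\Big(0,\frac{s'^2-s^2}{4\pi}\Big)=S_{s'}f*_\xi\mathcal N\Big(0,\frac{s^{-2}-s'^{-2}}{4\pi}\Big).\tag{10}$$

Indeed, both sides equal $Wf$ convolved with the Gaussian of variances $s'^2/4\pi$ and $1/(4\pi s^2)$. The differential form of (10) is a forward-backward diffusion equation, which Drummond and Reid [5] interpret through random trajectories in quantum measurement.

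We combine (10) with the gluing of consistent marginals. This device goes back to Vorob'ev [16], and Roy and Singh [13] used it in phase spaces with several degrees of freedom. Here the scales take the place of the degrees of freedom.

Fix a unit signal $f$, a ratio $\beta>1$ and scales $s_j=s_0\beta^j$, $j\in\mathbb Z$. We define random points indexed by $\frac12\mathbb Z$ by prescribing the laws of consecutive pairs.

- The point $Z_j=(U_j,\Xi_j)$ has law $S_{s_j}f$.
- The point $Z_{j+1/2}$ is $Z_j$ plus a centered Gaussian time shift that is independent of $Z_j$.
- The point $Z_{j+1/2}$ is also $Z_{j+1}$ plus a centered Gaussian frequency shift that is independent of $Z_{j+1}$.

The variances are those of (10) for $s=s_j$ and $s'=s_{j+1}$. By (10), both prescriptions give the same law to $Z_{j+1/2}$. Hence there is a Markov chain, unique in law, with these pair laws. Note that $Z_{j+1/2}=(U_{j+1},\Xi_j)$. We read the time at the fine end of the chain and the frequency at the coarse end.

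**Lemma 2** *The limits $U=\lim_{j\to-\infty}U_j$ and $\Xi=\lim_{j\to+\infty}\Xi_j$ exist almost surely, and have densities $|f|^2$ and $|\hat f|^2$. For every $s>0$, the point $Z=(U,\Xi)$ can be coupled with a point $Z'$ of law $S_sf$ so that, for all $R>0$,*

$$\mathbb P\big(|Z-Z'|_s>R\big)\le4\exp\big(-\pi R^2/4\beta^2\big).$$

Proof: The increment $U_{j+1}-U_j$ is independent of $Z_j$. By the Markov property, it is independent of the whole chain up to $Z_j$. The time increments are therefore independent Gaussian variables, whose variances are summable at $-\infty$. Hence $U$ exists, and $U_j-U$ is centered Gaussian with variance $s_j^2/4\pi$. The law of $U_j$ is $|f|^2*\mathcal N(0,s_j^2/4\pi)$, so $U$ has density $|f|^2$.

The same argument for the reversed chain shows that $\Xi$ has density $|\hat f|^2$, and that $\Xi_j-\Xi$ is centered Gaussian with variance $1/(4\pi s_j^2)$.

Choose $j$ with $s_j\le s\le\beta s_j$. Attach $Z'=(U',\Xi')$ to $Z_j$ by the same two steps, for the scales $s_j$ and $s$. Each of the four variables

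$$(U'-U_j)/s,\qquad(U_j-U)/s,\qquad s(\Xi'-\Xi_j),\qquad s(\Xi_j-\Xi)$$

is centered Gaussian with variance at most $\beta^2/4\pi$. If $|Z-Z'|_s>R$, one of them exceeds $R/\sqrt8$ in modulus. The Gaussian tail bound finishes the proof. □

Let $Gf$ be the law of $Z$ for the scales $s_j=2^{j+v}$, averaged over $v\in[0,1]$. This average is well defined, because the law of $Z$ is the weak limit of the laws of $(U_{-j},\Xi_j)$, whose densities are measurable in $v$.

**Theorem 2** *The energy distribution $G$ has the following properties.*

1. *For every $R>0$, it is $(R,4e^{-\pi R^2/16})$-faithful at all scales.*
2. *The marginals of $Gf$ are $|f|^2$ and $|\hat f|^2$.*
3. *It is covariant under dilation, translation and modulation.*
4. *If $f$ is a Gabor atom, then $Gf=Wf$.*

Proof: The first two properties follow from Lemma 2.

Replacing $f$ by $T_zf$ translates all the pair laws, and hence the chain, by $z$. Dilating $f$ by $b$ maps the chain for the scales $s_j$ to the chain for the scales $bs_j$, through $(u,\xi)\mapsto(bu,\xi/b)$. This only shifts $v$ modulo 1, which proves the third property.

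If $f$ is an atom, each pair law is the product of a time part and a frequency part. Then $U$ and $\Xi$ are independent, and $Gf=|f|^2\otimes|\hat f|^2=Wf$. □

## 5 Instability of Faithful Distributions

Like a matching pursuit, the distribution $G$ is nonlinear, and one may hope to replace it by a stable construction. The next theorem shows that no choice of nonlinearity achieves this. It assumes neither covariance nor exact marginals.

**Theorem 3** *Let $\mu$ be an energy distribution that is $(R,\eta)$-faithful at all scales, for some $R<\infty$ and $\eta<1$. For every $\varepsilon>0$, there are unit signals $f,f'$ and an open set $A$ such that*

$$\|f-f'\|\le\varepsilon,\qquad\mu_f(A)\ge1-\eta-\varepsilon,\qquad\mu_{f'}(A)\le\varepsilon .$$

The proof is in Appendix C. The constant $1-\eta$ cannot be increased. Indeed, for $0<\eta'<\eta$, the distribution $(1-\eta')G+\eta'S_1$ is $(R,\eta)$-faithful at all scales when $R$ is large, and its modulus of continuity is at most $1-\eta'+d$.

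Auberson, Mahoux, Roy and Singh [1] proved a different impossibility theorem for nonlinear positive distributions. They found states with two degrees of freedom for which four prescribed marginals are incompatible. Our constraints are compatible for each signal, by Theorem 2. The obstruction lies in the way the solution must depend on the signal.

The dictionary that [10] uses for signals of $N$ samples has scales between $1$ and $N$. We keep signals on the line, and now require faithfulness only in this range.

**Theorem 4** *Let $R\ge6$, $N\ge1$ and $K=\sqrt{1+\log N/\log R}$. Every energy distribution $\mu$ that is $(R,1/10)$-faithful at all scales in $[1,N]$ satisfies*

$$\omega_\mu(d)\ge c\min(1,Kd)\qquad\text{for }0<d\le1,\tag{11}$$

*where $c>0$ is an absolute constant. There is such a distribution, with exact marginals, for which $\omega_\mu(d)\le\min(1,3Kd)$.*

The proof is in Appendix D. The lower bound is already visible on an image with pixels of size $1\times N^{-1}$. Moving the mass of each pixel to its corner increases $R$ by at most 2. Hence (11) remains true, with another constant, when the sets in (6) are unions of pixels.

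Let us explain the mechanism behind both theorems. A point drawn from the spectrogram of a random signal tends to fall where that spectrogram is large, so it carries some information about the signal. Suppose that one point must do this at $n$ scales, and that the $n$ spectrograms fluctuate almost independently near each location. The point then carries $n$ times as much information, which is enough to distinguish signals at a distance of order $1/\sqrt n$.

White noise cannot serve as the random signal, because its spectrogram fluctuates within a single window, where (4) sees nothing. We need fluctuations that extend over many windows, at all $n$ scales simultaneously. We obtain them by superposing small shifts of the signal $h$ of Lemma 1. Storing information in shifts of a lattice state is an idea of Gottesman, Kitaev and Preskill [6].

Let $k,n\ge1$, and let $x,y$ be independent standard complex Gaussian vectors of dimension $k3^n$. For $\theta>0$, put

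$$x'=e^{-\theta/2}x+(1-e^{-\theta})^{1/2}y .\tag{12}$$

The pairs $(x,x')$ and $(x',x)$ have the same law. We denote by $X^*$ a random vector of $\mathbb C^k$ whose density with respect to the standard Gaussian law is $\prod_l|X_l|^2$.

**Lemma 3** *Let $m\ge20$ be even, let $a=m+\sqrt{m^2-1}$, and let $1\le R\le\sqrt a$. Put*

$$s_j=a^{jk+1/2},\qquad\delta=R/\sqrt a+n(k-1)/a+3^{-n/2}.$$

*There are unit signals $F_x$, measurable in $x$ and taking countably many values, and vectors $X_1(x,z),\dots,X_n(x,z)\in\mathbb C^k$, linear in $x$ and continuous in $z\in\mathbb R^2$, with the following properties.*

*(i) $\mathbb E\|F_x-F_{x'}\|^2\le C_k(\theta+3^{-n})$.*

*(ii) For fixed $z$, each $X_j(x,z)$ is a standard Gaussian vector, and the map $x\mapsto(X_j(x,z))_{j\le n}$ has operator norm at most $\sqrt{10}$.*

*(iii) If $\mu$ is $(R,\eta)$-faithful at the scale $s_j$ and $\psi:\mathbb C^k\to[0,1]$ is Lipschitz, then*

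$$\mathbb E\int\psi(X_j(x,z))\,d\mu_{F_x}(z)\ \ge\ \mathbb E\psi(X^*)-\eta-C_{k,\psi}\,\delta .$$

The proof is in Appendix B. We turn the bias (iii) into a test that separates $\mu_{F_x}$ from $\mu_{F_{x'}}$ by using an exchangeable pair, as in Stein's method [14]. For a smooth radial function $\varphi(X)=\Phi(\rho)$ on $\mathbb C^k$, where $\rho=|X|^2$, define

$$L\varphi=\rho\,\Phi''+(k-\rho)\,\Phi',\qquad Y(x,x',z)=\sum_{j=1}^n\big(\varphi(X_j(x',z))-\varphi(X_j(x,z))\big).\tag{13}$$

Exchanging $x$ and $x'$ changes the sign of $Y$.

**Lemma 4** *Suppose that $\varphi$ is 1-Lipschitz and that $L\varphi$ has a finite limit at infinity. There is a function $r(\theta)$, which depends only on $\varphi$ and tends to $0$ with $\theta$, such that for all fixed $x$ and $z$,*

$$\Big|\mathbb E_yY-\theta\sum_jL\varphi(X_j(x,z))\Big|\le n\theta\,r(\theta),\qquad|\mathbb E_yY|\le n\theta\sup|L\varphi|,\qquad\operatorname{Var}_yY\le10\,n\theta .$$

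Proof: By (ii), $\mathbb E_y\varphi(X_j(x',z))=P_\theta\varphi(X_j(x,z))$, where $P_\theta$ is the Ornstein–Uhlenbeck semigroup. Its generator $\frac14\Delta-\frac12X\cdot\nabla$ equals $L$ on radial functions, so $P_\theta\varphi-\varphi=\int_0^\theta P_vL\varphi\,dv$. Since $L\varphi$ is continuous and has a limit at infinity, $P_vL\varphi\to L\varphi$ uniformly as $v\to0$. This gives the first two bounds.

By (ii) again, $Y$ is a $\sqrt{10n\theta}$-Lipschitz function of $y$. The Gaussian Poincaré inequality gives the third bound. □

## 6 Conclusion

The energy distribution of a Gabor matching pursuit can be improved without giving up positivity or covariance. One can obtain exact marginals, together with agreement with every Gaussian spectrogram up to its own resolution. To do so, one must abandon both sums over Gabor atoms and uniform continuity in total variation.

The second loss is mild when the range of scales is finite, since the Lipschitz constant needs to grow only like $\sqrt{\log N}$. We have not optimized the constants, and we do not know whether the measure $Gf$ has a density for every signal.

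## Appendix A: Proof of Theorem 1

Let $n\ge1$. Apply Lemma 1 with $q=2$, with $m$ chosen so that $400R^2n^3\le a\le500R^2n^3$, with $\Lambda'=\{\lambda_1,\dots,\lambda_n\}$ and with $\tau=1/\sqrt a$. Let $f=h$ and $s_j=a^j$, so that $|\lambda_j|_{s_j}=\sqrt{2D}\le3/\sqrt a$. Define

$$b_j(z)=|e([\lambda_j,z])-\chi(\lambda_j)|,\qquad A_j=\{z:b_j(z)\ge2/n\}.$$

Equations (3) and (9) give

$$\int b_j^2\,dS_{s_j}f\le(1+3\sqrt\pi)^2/a\le40/a .$$

By (2), a displacement $w$ with $|w|_{s_j}\le R$ changes $b_j$ by at most $6\pi R/\sqrt a\le1/n$. Hence

$$S_{s_j}f\big((A_j)_{s_j,R}\big)\le40n^2/a\le1/n .$$

Now draw $z$ from the Wigner distribution of an atom of any scale $s$. Then $[\lambda_j,z]$ is Gaussian with variance $|\lambda_j|_s^2/4\pi$. For all $j$ except at most one, we have $|j-\log_as|\ge1/2$, and therefore $|\lambda_j|_s^2\ge Da\ge1$.

For these $j$, the density of $[\lambda_j,z]$ modulo 1 is at most $1+\sqrt2$. The condition $b_j<2/n$ confines $[\lambda_j,z]$ modulo 1 to an interval of length at most $1/n$. So the complement of $A_j$ has probability at most $3/n$.

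Averaging over $j$ and then over the mixture gives $\frac1n\sum_jM(A_j)\ge1-4/n$. Hence $M(A_j)\ge1-4/n$ for some $j$.

Finally take $n=\lfloor c\log N/\log(R\log N)\rfloor$, with $c$ small enough that $a^n\le N$. If this gives $n=0$, then $\varepsilon\ge1$ for large $C$, and there is nothing to prove. □

## Appendix B: Proof of Lemma 3

Apply Lemma 1 with $q=m$. Then $a>39$ and $0.5<D<0.501$.

**The shifts.** For $\nu\in\{-1,0,1\}^{nk}$ and $0\le j\le n$, define

$$\zeta_j(\nu)=\sqrt D\,\Big(\sum_{i\le jk}\nu_ia^i,\ -\sum_{i>jk}\nu_ia^{-i}\Big),\qquad\ell_j(\nu)=\sum_{i\le jk}\nu_i\lambda_i .$$

These vectors have two properties:

$$|\zeta_j(\nu)|_{s_j}\le2/\sqrt a,\qquad\zeta_j(\nu)=\zeta_0(\nu)+\ell_j(\nu).\tag{14}$$

The first follows by summing two geometric series. Thus a single class modulo $\Lambda$ has a short representative at each of the $n$ scales.

Choose $h$ so that (9) holds for $\lambda_0$, $\lambda_1$ and all the $\ell_j(\nu)$, with a number $\tau\le1/\sqrt a$ to be fixed below. Put $h_\nu=T_{\zeta_0(\nu)}h$. We have

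$$[\zeta_0(\nu),\ell_j(\nu)]=-D\sum_{i\le jk}\sum_{i'}a^{i-i'}\nu_i\nu_{i'} .$$

By (8), half of this number is congruent modulo 1 to $-Q_j(\nu)$, where

$$Q_j(\nu)=\frac D2\sum_{i\le jk}\ \sum_{i'\le nk}a^{-|i-i'|}\nu_i\nu_{i'} .$$

Equations (2) and (9) therefore give

$$\|h_\nu-c_j(\nu)\,T_{\zeta_j(\nu)}h\|\le\tau,\qquad c_j(\nu)=e(-Q_j(\nu))\,\overline{\chi(\ell_j(\nu))}.\tag{15}$$

**Near orthogonality.** For $\lambda\in\{\lambda_0,\lambda_1\}$, the vector $T_\lambda h_\nu$ is within $\tau$ of $\chi(\lambda)e([\lambda,\zeta_0(\nu)])h_\nu$. If $\nu\ne\nu'$, then $\zeta_0(\nu)-\zeta_0(\nu')=(0,\xi)$ with $\xi\neq0$. Since $a$ is irrational, $\sqrt D\xi$ and $a\sqrt D\xi$ are not both integers.

Hence $h_\nu$ and $h_{\nu'}$ are approximate eigenvectors of one unitary operator, with a gap between their eigenvalues that does not depend on $\tau$. Their inner product tends to $0$ with $\tau$. We fix $\tau$ so that the Gram matrix of the $h_\nu$ is within $3^{-n}$ of the identity in operator norm.

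**The signals, and proof of (i).** For $1\le l\le k$, let $I_l$ be the set of the $3^n$ vectors $\nu$ supported on the indexes $i\equiv l\pmod k$. Each $\nu$ is uniquely a sum $\nu^1+\dots+\nu^k$ with $\nu^l\in I_l$. Label the coordinates of $x$ as $x_{l,\nu}$, $\nu\in I_l$. Define

$$f_x=3^{-nk/2}\sum_\nu\Big(\prod_{l=1}^kx_{l,\nu^l}\Big)h_\nu,\qquad X_j^l(x,z)=3^{-n/2}\sum_{\nu\in I_l}x_{l,\nu}\,c_j(\nu)\,e([\zeta_j(\nu),z]),$$

and let $X_j=(X_j^1,\dots,X_j^k)$.

The products $\prod_lx_{l,\nu^l}$ are orthonormal random variables, and

$$\mathbb E\|f_x-f_{x'}\|^2=2(1-e^{-k\theta/2})\le k\theta .$$

Up to a relative error $3^{-n}$, the number $\|f_x\|^2$ equals $\prod_l\big(3^{-n}\sum_{\nu\in I_l}|x_{l,\nu}|^2\big)$. This product has mean 1 and variance $(1+3^{-n})^k-1$. Hence $\mathbb E(\|f_x\|-1)^2\le C_k3^{-n}$.

Fix a dense sequence in the unit sphere, and let $F_x$ be its first element within distance $|\|f_x\|-1|+3^{-n}$ of $f_x$. Then

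$$\mathbb E\|F_x-f_x\|^2\le C_k3^{-n},\tag{16}$$

and (i) follows.

**Proof of (ii).** For fixed $z$, each $X_j^l$ is a standard complex Gaussian variable. Variables with different values of $l$ are independent. For $j<j'$, the correlation $\gamma=\mathbb E\,X_j^l\overline{X_{j'}^l}$ is the average over $\nu\in I_l$ of

$$e\big(Q_{j'}(\nu)-Q_j(\nu)+\text{a real linear form in }\nu\big).$$

Write $Q_{j'}-Q_j=\frac12\langle B\nu,\nu\rangle$ with $B$ symmetric. Then $|B_{ii'}|\le Da^{-|i-i'|}$, and $B_{ii}=D$ for $jk<i\le j'k$.

Expand $|\gamma|^2$ as an average over independent $\nu,\nu'\in I_l$, and condition on $w=\nu-\nu'$. Up to a constant, the phase is then $\langle Bw,\nu'\rangle$, and the coordinates of $\nu'$ are still independent. The conditional average is therefore a product of factors of modulus at most 1.

If $|w_i|=1$, then $\nu'_i$ is uniform on two consecutive integers, and its factor has modulus $|\cos\pi(Bw)_i|$. If moreover $jk<i\le j'k$, then

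$$|(Bw)_i-w_i/2|\le(D-1/2)+4D/(a-1)<0.06,$$

so this modulus is at most $1/4$.

There are $j'-j$ indexes $i\equiv l\pmod k$ in this range. Each has $|w_i|=1$ with probability $4/9$, independently of the others. Hence

$$|\gamma|^2\le\Big(\frac59+\frac49\cdot\frac14\Big)^{j'-j}=\Big(\frac23\Big)^{j'-j}.$$

The absolute row sums of the covariance matrix of all the $X_j^l$ are thus at most $\sum_{p\in\mathbb Z}(2/3)^{|p|/2}<10$. This proves (ii).

**Proof of (iii).** The difference $Q_j(\nu)-\sum_lQ_j(\nu^l)$ vanishes if $k=1$. In general it contains only terms with $i\ne i'$. In both cases,

$$\Big|c_j(\nu)-\prod_lc_j(\nu^l)\Big|\le Cn(k-1)/a .$$

Combining this with (3), (14) and (15) gives, for every $\nu$,

$$\Big\|V_{s_j}h_\nu-\prod_l\Big(c_j(\nu^l)\,e([\zeta_j(\nu^l),\cdot])\Big)V_{s_j}h\Big\|\le C\delta .$$

By the orthonormality of the products $\prod_lx_{l,\nu^l}$ and by (16), it follows that

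$$\mathbb E\Big\|V_{s_j}F_x-\Big(\prod_lX_j^l\Big)V_{s_j}h\Big\|^2\le C_k\delta^2 .$$

Both functions in this difference have mean squared norm 1. The Cauchy–Schwarz inequality then yields

$$\mathbb E\,\Big\|S_{s_j}F_x-\Big(\prod_l|X_j^l|^2\Big)S_{s_j}h\Big\|_{L^1}\le C_k\delta .\tag{17}$$

Next we show that $X_j$ varies slowly at the scale $s_j$. Expand $X_j^l\big(x,z+(s_jw_1,w_2/s_j)\big)$ in powers of $w_1$ and $w_2$. By (14), the coefficient of $w_1^pw_2^{p'}$ has root mean square at most $(4\pi/\sqrt a)^{p+p'}/(p!\,p'!)$. Summing over $(p,p')\ne(0,0)$ gives, for each $z$,

$$\Big(\mathbb E\sup_{|w|_{s_j}\le R}|X_j^l(x,z+w)-X_j^l(x,z)|^2\Big)^{1/2}\le e^{8\pi R/\sqrt a}-1\le C\delta .\tag{18}$$

Apply (5) to $\Psi(z)=\psi(X_j(x,z))$ and take expectations. By (17), we can replace $S_{s_j}F_x$ by $\prod_l|X_j^l|^2\,S_{s_j}h$, with an error of at most $C_k\delta$. By (18) and the Cauchy–Schwarz inequality, we can then replace $\Psi^-$ by $\Psi$, with an error of at most $C_{k,\psi}\delta$. What remains is

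$$\int\mathbb E\Big[\psi(X_j(x,z))\prod_l|X_j^l(x,z)|^2\Big]\,dS_{s_j}h(z)=\mathbb E\psi(X^*).$$

This proves (iii). □

## Appendix C: Proof of Theorem 3

We may suppose that $R\ge1$ and $\varepsilon<1/2$. It is enough to prove the theorem with $6\varepsilon$ in place of $\varepsilon$.

**The test function.** Define $\varphi(X)=\Phi(|X|^2)$ by

$$\Phi'(\rho)=-\frac{\sigma(\rho)}{\rho+k},\qquad\sigma(\rho)=\frac1{1+e^{-(\rho-3k/2)/5}} .$$

Then $|\nabla\varphi|\le2\sqrt\rho/(\rho+k)\le1$, and $L\varphi\to1$ at infinity, so Lemma 4 applies. The logarithmic derivative of $-\Phi'$ is at most $1/5$, which gives

$$L\varphi\ge\sigma(\rho)\,\frac{4\rho/5-k}{\rho+k}.$$

The right side is nonnegative for $\rho\ge5k/4$, and is at least $-\sigma(5k/4)$ otherwise. We obtain

$$L\varphi\ge-e^{-k/20}\ \text{ everywhere},\qquad L\varphi\ge1/25\ \text{ for }\rho\ge3k/2.\tag{19}$$

Let $\psi:\mathbb C^k\to[0,1]$ be a Lipschitz function equal to $0$ for $\rho\le3k/2$ and to $1$ for $\rho\ge7k/4$. The variable $|X^*|^2$ has mean $2k$ and variance $2k$, so $\mathbb E\psi(X^*)\to1$ as $k\to\infty$.

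**The parameters.** We choose them in the following order.

1. Choose $k$ so that $\mathbb E\psi(X^*)\ge1-\varepsilon$ and $e^{-k/20}\le\varepsilon/400$.
2. Choose $\theta$ so that $r(\theta)\le\varepsilon/400$ and $C_k\theta\le\varepsilon^3/2$.
3. Put $\kappa=n\theta\varepsilon/100$. Choose $n$ so that $C_k3^{-n}\le\varepsilon^3/2$, $C_{k,\psi}3^{-n/2}\le\varepsilon/2$ and $40n\theta/\kappa^2\le\varepsilon^2$.
4. Choose $a\ge R^2$ so that $C_{k,\psi}\delta\le\varepsilon$.

**The separation.** Draw $x$, then $z$ from $\mu_{F_x}$, and then $y$ independently. Let $p(x,z)$ be the proportion of indexes $j$ for which $|X_j(x,z)|^2\ge3k/2$. Lemma 3(iii) gives $\mathbb Ep\ge1-\eta-2\varepsilon$. Hence

$$\mathbb P(p\ge\varepsilon)\ge1-\eta-3\varepsilon .$$

By (19) and Lemma 4,

$$\mathbb E_yY\ge n\theta\,(p/25-\varepsilon/200).$$

This is always at least $-\kappa/2$, and it is at least $3\kappa$ when $p\ge\varepsilon$. By Chebyshev's inequality, $|Y-\mathbb E_yY|>\kappa/2$ has probability at most $\varepsilon^2$. Therefore

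$$\mathbb P(Y>\kappa)\ge1-\eta-4\varepsilon,\qquad\mathbb P(Y<-\kappa)\le\varepsilon^2 .$$

Let $A=\{z:Y(x,x',z)>\kappa\}$, which is an open set depending on $(x,x')$. The first inequality says that $\mathbb E\mu_{F_x}(A)\ge1-\eta-4\varepsilon$. After exchanging $x$ and $x'$, the second says that $\mathbb E\mu_{F_{x'}}(A)\le\varepsilon^2$. Lemma 3(i) gives $\mathbb E\|F_x-F_{x'}\|^2\le\varepsilon^3$.

By Markov's inequality, both $\mu_{F_{x'}}(A)\le\varepsilon$ and $\|F_x-F_{x'}\|\le\varepsilon$ hold outside an event of probability at most $2\varepsilon$. Some outcome outside this event has $\mu_{F_x}(A)\ge1-\eta-6\varepsilon$. □

## Appendix D: Proof of Theorem 4

**Lower bound.** Dividing an arc of a great circle into short arcs gives

$$\omega_\mu(d')\le(1+2d'/d)\,\omega_\mu(d)\qquad\text{for all }d,d'>0.\tag{20}$$

Apply (4) at the scale 1 to two distant atoms. A large disc around the first atom receives mass at least $4/5$ from that atom, and at most $1/5$ from the other. Thus $\omega_\mu(2)\ge3/5$, and (20) gives $\omega_\mu(d)\ge cd$. We may therefore suppose that $\log N/\log R$ exceeds a large absolute constant.

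Take $k=1$ and $\varphi=e^{-\rho}$. This function is 1-Lipschitz, and $L\varphi=(2\rho-1)e^{-\rho}$ takes values in $[-1,1/2]$. Moreover,

$$\mathbb E\,L\varphi(X^*)=\int_0^\infty(2\rho-1)\rho\,e^{-2\rho}\,d\rho=\frac14 .$$

Take $a$ between $C_0R^2$ and $2C_0R^2$, where $C_0$ is a large absolute constant. Take $n=\lfloor\log N/\log a\rfloor-1$ and $\theta=1/n$. All the scales $s_j$ lie in $[1,N]$, and $n\ge cK^2$. Since $k=1$, the error $\delta=R/\sqrt a+3^{-n/2}$ has no term that grows with $n$.

Draw $x$, $z$ and $y$ as in Appendix C. Lemma 3(iii), applied to $\psi=\frac23(1+L\varphi)$, and Lemma 4 give

$$\mathbb EY\ge\frac14-\frac32\cdot\frac1{10}-C\delta-r(1/n)\ge\frac1{20},\qquad\mathbb EY^2\le11 .$$

Exchange $x$ and $x'$, and apply the Cauchy–Schwarz inequality. We obtain

$$\frac1{10}\le\mathbb E\int Y\,d(\mu_{F_x}-\mu_{F_{x'}})\le\sqrt{22}\,\Big(\mathbb E\,|\mu_{F_x}-\mu_{F_{x'}}|(\mathbb R^2)\Big)^{1/2}.$$

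The mean total variation distance between $\mu_{F_x}$ and $\mu_{F_{x'}}$ is thus at least an absolute constant $c_0$. On the other hand, $\mathbb E\|F_x-F_{x'}\|^2\le C/n$. Markov's inequality gives $\omega_\mu(C_1/\sqrt n)\ge c_0/2$ for a large absolute constant $C_1$. Equation (20) now yields (11).

**Upper bound.** Use the chain of Section 4 with $\beta=R/3$ and the scales $s_j=\beta^j$, for $0\le j\le n=\lfloor\log N/\log\beta\rfloor$. Extend it to a Markov chain

$$U,\ U_0,\ Z_0,\ Z_{1/2},\ \dots,\ Z_n,\ \Xi_n,\ \Xi .$$

Here $U$ has density $|f|^2$, and $U_0-U$ is centered Gaussian with variance $1/4\pi$ and independent of $U$. Likewise, $\Xi$ has density $|\hat f|^2$, and $\Xi_n-\Xi$ is centered Gaussian with variance $1/(4\pi s_n^2)$ and independent of $\Xi$. These prescriptions agree with the marginals of $Z_0$ and $Z_n$.

Let $\mu_f$ be the law of $(U,\Xi)$. It has exact marginals. The proof of Lemma 2 shows that it is $(R,4e^{-9\pi/4})$-faithful at all scales in $[1,N]$, and $4e^{-9\pi/4}<1/10$.

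We bound its modulus of continuity with the squared Hellinger distance $H^2(P,Q)=1-\int\sqrt{dP\,dQ}$. Daskalakis and Pan [4] showed that, between two Markov chains, $H^2$ is at most the sum of its values on consecutive pairs. We give the argument, since their statement is for discrete variables.

For a chain of three variables, condition on the middle one. Let $\alpha_1,\alpha_2\in[0,1]$ be the affinities $\int\sqrt{dP\,dQ}$ of the conditional laws of the two ends. Integrate the inequality $\alpha_1\alpha_2\ge\alpha_1+\alpha_2-1$ against the measure $\sqrt{dP\,dQ}$ of the middle variable, whose mass is at most 1. This gives the result for three variables, and the general case follows by induction.

Our chain has $2n+4$ consecutive pairs. The law of each is obtained from $|f|^2$, $|\hat f|^2$ or some $|V_sf|^2$ by a random map that does not depend on $f$. Such maps do not increase $H$, so each pair contributes at most $\frac12\|f-f'\|^2$. The total variation distance is at most $\sqrt2H$, and $\log\beta\ge\frac13\log R$. Hence

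$$\omega_\mu(d)\le\sqrt{2n+4}\;d\le3Kd .$$

□
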